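\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,tcolorbox}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\AL}{\mathbb{A}^{\text{LICQ}}}

\title{A Short Proof of Combinatorial Connectedness in
Multi-Parametric Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Arnstr\"om and Axehill that the
linearly independent optimal active sets of a multi-parametric quadratic
program are combinatorially connected. We move the constraint offset along a
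generic line segment, on which no optimal active set has more than one linear
dependency. Consecutive active sets along this segment are then connected
through their union. The proof needs no exchange lemma, pivoting rule, or
result on adjacent critical regions, and it covers all degenerate cases. We
also show by example that the exchange lemma in the original proof does not
hold as stated.
\end{abstract}

\section{Introduction}
Explicit Model Predictive Control (MPC) replaces online optimization with a
control law that is computed in advance \cite{bemporad}. For linear systems,
this law solves a multi-parametric quadratic program (mpQP)
\begin{equation}\label{eq:mpqp}
\begin{aligned}
 &\underset{x}{\text{minimize}} && \tfrac12 x^THx+f(\theta)^Tx\\
 &\text{subject to} && Ax\le b(\theta),
\end{aligned}
\end{equation}
with $H\succ0$, $A\in\mathbb{R}^{m\times n}$, affine functions $f$ and $b$,
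and a parameter $\theta$ in a polyhedron $\Theta_0\subseteq\mathbb{R}^p$.

Solving \eqref{eq:mpqp} amounts to listing the active sets that are optimal
for some $\theta$. This can be done geometrically \cite{bemporad,tondel} or
combinatorially \cite{gupta,oberdieck,ahmadi}. Arnstr\"om and Axehill
\cite{aa} proposed a combinatorial method that only ever adds or removes one
constraint. Its correctness rests on their main result
\cite[Theorem~1]{aa}: such steps join any two linearly independent optimal
active sets, through optimal active sets, without meeting two linearly
dependent sets in a row.

The main contribution of this paper is a simpler proof of that theorem. The
difficulty is to decide which constraint to remove when the active constraints
become dependent. In contrast to \cite{aa}, we never make this decision. We
perturb the constraint offset, as is done for complementarity problems in
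\cite{cfj}, and a dimension count then shows that it is enough to go up to the
union of two active sets and down again.

Specifically, the paper contains:
\begin{itemize}
\item[(i)] A self-contained proof of \cite[Theorem~1]{aa}, with no added
assumptions (Theorem~\ref{th:main}).
\item[(ii)] A counterexample to the exchange step \cite[Lemma~4]{aa}, which
shows that the new proof also closes a gap (Section~\ref{sec:example}).
\end{itemize}

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:proof}
gives the proof and relates it to earlier arguments, and
Section~\ref{sec:example} gives the example. Numbered results in \cite{aa}
refer to its arXiv version.

\subsubsection*{Notation}
For $\cA\subseteq\{1,\dots,m\}$, we write $\bar{\cA}$ for its complement, and
$M_{\cA}$ and $q_{\cA}$ for the rows of a matrix $M$ and the entries of a
vector $q$ that it selects.

\section{Preliminaries}\label{sec:prelim}
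This section recalls the setting of \cite{aa}. The only change is that we
define optimality for an arbitrary constraint offset.

\subsection{Least-distance form}
Factor $H=R^TR$ with $R$ invertible, and let $u=Rx+R^{-T}f(\theta)$. This turns
\eqref{eq:mpqp} into
\begin{equation}\label{eq:ldp}
 \underset{u}{\text{minimize}}\ \ \tfrac12\|u\|_2^2
 \quad\text{subject to}\quad Mu\le q,
\end{equation}
where $M\triangleq AR^{-1}$ and the offset $q$ is given by the affine function
$d(\theta)\triangleq b(\theta)+MR^{-T}f(\theta)$. We will consider
\eqref{eq:ldp} for all $q\in\mathbb{R}^m$, and call $q$ \emph{feasible} if
$Mu\le q$ has a solution.

\subsection{Optimal active sets}
\begin{definition}[Optimal active set]
An \emph{active set} is a subset $\cA\subseteq\{1,\dots,m\}$. It is
\emph{optimal at $q$} if some $(u,\lambda)$ satisfies
\begin{equation}\label{eq:kkt}
\begin{aligned}
 u+M^T\lambda&=0,\\
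 M_{\cA}u&=q_{\cA}, & \lambda_{\cA}&\ge0,\\
 M_{\bar{\cA}}u&\le q_{\bar{\cA}}, & \lambda_{\bar{\cA}}&=0.
\end{aligned}
\end{equation}
Its \emph{critical region} $\Theta_{\cA}$ consists of the $\theta\in\Theta_0$
for which $\cA$ is optimal at $d(\theta)$.
\end{definition}

We use one textbook fact from optimization \cite[Chs.~12 and~16]{nocedal}: for
feasible $q$, problem \eqref{eq:ldp} has a unique minimizer $u^*(q)$, and the
KKT conditions are necessary and sufficient for it. Hence every solution of
\eqref{eq:kkt} has $u=u^*(q)$. Moreover, at every feasible $q$ some active set
is optimal, namely the set of all constraints that hold with equality at
$u^*(q)$.

\begin{definition}[Deficiency and LICQ]
The \emph{deficiency} of $\cA$ is
$\delta(\cA)\triangleq|\cA|-\operatorname{rank}M_{\cA}$. If $\delta(\cA)=0$,
then $\cA$ satisfies the \emph{linear independence constraint qualification}
(LICQ).
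\end{definition}

Let $\mathbb{A}\triangleq\{\cA:\Theta_{\cA}\ne\emptyset\}$ and
$\AL\triangleq\{\cA\in\mathbb{A}:\delta(\cA)=0\}$. The critical regions of
these sets may have any dimension.

\begin{definition}[Combinatorial connectedness \cite{aa}]
A sequence $\cA_1,\dots,\cA_N$ in $\mathbb{A}$ is \emph{valid} if, for each
$i<N$,
\begin{itemize}
\item[(i)] $\cA_{i+1}$ is $\cA_i$ with one index added or removed, and
\item[(ii)] at least one of $\cA_i$ and $\cA_{i+1}$ satisfies LICQ.
\end{itemize}
Two active sets are \emph{combinatorially connected} if they are the ends of a
valid sequence.
\end{definition}

Valid sequences can be reversed, and joined at a common end, so this relation
is symmetric and transitive.

\section{A short proof of connectedness}\label{sec:proof}
We first make two observations about \eqref{eq:kkt} and then combine them to
prove the theorem. Finally, we compare the proof with earlier arguments.

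\subsection{Cones and unions of active sets}
Let $K_{\cA}\triangleq\{q\in\mathbb{R}^m:\cA\text{ is optimal at }q\}$, and let
$W_{\cA}$ be the linear span of $K_{\cA}$. The first observation is that
deficiency equals codimension.

\begin{lemma}[Dimension]\label{lem:cone}
The set $K_{\cA}$ is closed, and $\dim W_{\cA}=m-\delta(\cA)$. If $\cA$
satisfies LICQ, then $K_{\cA}$ is the closure of its interior.
\end{lemma}
\begin{proof}
Eliminating $u$ and introducing a slack $\mu$ turns \eqref{eq:kkt} into
\[
 \begin{bmatrix}q_{\cA}\\ q_{\bar{\cA}}\end{bmatrix}
 =\begin{bmatrix}-M_{\cA}M_{\cA}^T&0\\ -M_{\bar{\cA}}M_{\cA}^T&I\end{bmatrix}
 \begin{bmatrix}\lambda_{\cA}\\ \mu\end{bmatrix},
 \qquad \lambda_{\cA},\mu\ge0.
\]
So $K_{\cA}$ is a finitely generated cone, and is therefore closed. The matrix
has rank $\operatorname{rank}M_{\cA}+|\bar{\cA}|=m-\delta(\cA)$. Under LICQ,
$K_{\cA}$ is the image of the nonnegative orthant under an invertible matrix.
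\end{proof}

The second observation is that a single dependency does no harm.

\begin{lemma}[Union]\label{lem:union}
Suppose that every active set that is optimal at $q$ belongs to $\mathbb{A}$
and has deficiency at most one. If $\cB$ and $\cC$ are optimal at $q$ and
satisfy LICQ, then they are combinatorially connected.
\end{lemma}
\begin{proof}
All constraints in $\cU\triangleq\cB\cup\cC$ hold with equality at $u^*(q)$.
A solution of \eqref{eq:kkt} for $\cB$ is therefore also a solution for every
set between $\cB$ and $\cU$. These sets thus belong to $\mathbb{A}$, and
$\delta(\cU)\le1$.

Add the indices in $\cU\setminus\cB$ to $\cB$ one at a time, first extending
the rows of $M_{\cB}$ to a basis of the row space of $M_{\cU}$. This basis
omits at most one index of $\cU$, so every set before $\cU$ satisfies LICQ.
Hence $\cB$ is combinatorially connected to $\cU$. By symmetry, so is $\cC$.
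\end{proof}

\subsection{The connectedness theorem}
\begin{tcolorbox}
\begin{theorem}[Arnstr\"om and Axehill \cite{aa}]\label{th:main}
All $\cA,\tA\in\AL$ are combinatorially connected to each other.
\end{theorem}
\end{tcolorbox}
\begin{proof}
\emph{Step 1: Room to perturb.} Take $\theta\in\Theta_{\cA}$ and
$\tilde\theta\in\Theta_{\tA}$, and let $L$ be the segment from $d(\theta)$ to
$d(\tilde\theta)$. Since $d$ is affine and $\Theta_0$ is convex,
$L\subseteq d(\Theta_0)$. Each of the finitely many closed cones $K_{\cB}$
either meets the compact set $L$ or has positive distance from it. So, for
small $\varepsilon>0$, the open convex set
$\cN\triangleq\{q:\operatorname{dist}(q,L)<\varepsilon\}$ meets only cones that
meet $L$. Thus every active set that is optimal somewhere in $\cN$ belongs to
$\mathbb{A}$.

\emph{Step 2: A generic segment.} By Lemma~\ref{lem:cone}, the sets
$\cN\cap K_{\cA}$ and $\cN\cap K_{\tA}$ have nonempty interiors, so neither is
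covered by finitely many proper subspaces. We can therefore choose, in turn,
\begin{align*}
 q^0&\in\cN\cap K_{\cA} &&\text{in no } W_{\cB}
     \text{ with }\delta(\cB)\ge1,\\
 q^1&\in\cN\cap K_{\tA} &&\text{in no } W_{\cB}+\mathbb{R}q^0
     \text{ with }\delta(\cB)\ge2.
\end{align*}
For $t\in[0,1]$, let $q(t)\triangleq(1-t)q^0+tq^1\in\cN$, and let
\[
 T_{\cB}\triangleq\{t\in[0,1]:q(t)\in K_{\cB}\}.
\]
If $\delta(\cB)\ge2$, then $T_{\cB}$ is empty: we have $q^0\notin W_{\cB}$, and
$q(t)\in W_{\cB}$ with $t>0$ would give $q^1\in W_{\cB}+\mathbb{R}q^0$. If
$\delta(\cB)=1$, then $T_{\cB}$ has at most one point, since two would give
$q^0\in W_{\cB}$.

\emph{Step 3: Walking along the segment.} Each $q(t)$ is feasible, because
$q^0$ and $q^1$ are. So the closed sets $T_{\cB}$ cover $[0,1]$. By Step~2,
those with $\delta(\cB)=0$ miss at most finitely many points. Their union is
closed, so they miss none. Since $[0,1]$ is connected, $0\in T_{\cA}$ and
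$1\in T_{\tA}$, there are sets $\cA=\cB_1,\dots,\cB_k=\tA$ that satisfy LICQ and
\[
 T_{\cB_j}\cap T_{\cB_{j+1}}\ne\emptyset,\qquad j=1,\dots,k-1.
\]
(Otherwise the sets $T_{\cB}$ reachable in this way from $T_{\cA}$, and the
remaining ones with $\delta(\cB)=0$, would split $[0,1]$ into two disjoint
nonempty closed sets.) By Steps~1 and~2, Lemma~\ref{lem:union} applies at every
$q(t)$, so it connects each $\cB_j$ to $\cB_{j+1}$.
\end{proof}

\begin{remark}[Localization]
The cone of every set in the resulting sequence meets $L$. Its critical region
therefore meets the segment from $\theta$ to $\tilde\theta$. If
$\Theta_{\cA}$ and $\Theta_{\tA}$ intersect, which is the case treated in
\cite[Lemma~2]{aa}, we can take $\theta=\tilde\theta$, and the whole sequence
is then optimal at this one parameter.
\end{remark}

The method in \cite[Algorithm~1]{aa} is a graph search that starts from some
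$\cA_0\in\AL$ and visits no set twice. At a set in $\AL$, it records the set
and queues all sets with one index added or removed. At a set that violates
LICQ, it queues all sets with one index removed. Other sets are discarded.

\begin{corollary}[Correctness of the search \cite{aa}]
The search records exactly the sets in $\AL$.
\end{corollary}
\begin{proof}
Take a valid sequence from $\cA_0$ to any given set in $\AL$. A member that
violates LICQ is followed by one that satisfies it, which must be a subset.
Hence, whenever a member is visited, so is the next.
\end{proof}

\subsection{Comparison with similar arguments}
The proof in \cite{aa} has four parts: a cited result that the critical
regions are geometrically connected, a lemma on adding a constraint, a lemma
on exchanging constraints (with a reduction by QR decomposition), and an
auxiliary algorithm that combines the two lemmas. We keep only the observation
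on adding constraints \cite[Lemma~3]{aa}, which is reproved in the first two
sentences of the proof of Lemma~\ref{lem:union}. The exchange lemma fails in
general, as Section~\ref{sec:example} shows. It could be replaced by simplex
pivots on the polyhedron of multipliers, but this brings in a ratio test, an
optimality criterion, and a treatment of degenerate pivots \cite{bland,gal},
in addition to the geometrical connectedness. The proof above needs none of
these.

The closest work in technique is that of Columbano, Fukuda and Jones
\cite{cfj}. The sets $K_{\cA}$ are the classical complementary cones
\cite{cps} of the matrix $MM^T$, so Lemma~\ref{lem:cone} is standard. In
\cite{cfj}, critical regions are viewed as slices of such cones, and the
offset is perturbed lexicographically into general position. Using the theory
of sufficient matrices, the authors show that the full-dimensional regions
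then form a connected graph whose edges are diagonal or exchange pivots
\cite[Lemma~3.8, Corollary~3.24, Proposition~3.25]{cfj}. That graph contains
the active sets that survive one fixed perturbation, whereas
Theorem~\ref{th:main} concerns all of $\AL$. This is why we perturb the two
ends of the segment separately. We also use no information about the facets of
the cones or about whether their interiors overlap.

Following a segment of problem data is the idea of Best's parametric
active-set method \cite{best}. The recent analysis of this method in
\cite[Section~3]{bt} treats entering, leaving and dependent constraints
separately, and assumes that no ties occur. Step~3 avoids these cases because
it does not have to identify the next active set. Finally, choosing a generic
segment to avoid sets of codimension two is a standard device in polyhedral
geometry. What this paper adds is the observation that, applied to the
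subspaces $W_{\cB}$, this device reduces the whole theorem to
Lemma~\ref{lem:union}.

\section{A Degenerate Example}\label{sec:example}
This section is not needed for the proof. Let $\cA,\tA\in\AL$ have intersecting
critical regions, and let $i\in\tA$ be such that $\cA\cup\{i\}$ violates LICQ.
The claim of \cite[Lemma~4]{aa} is that
$(\cA\cup\{i\})\setminus\{j\}\in\AL$ for some $j\in\cA\setminus\tA$. Its proof
does not check the signs of the new multipliers, and the claim can fail for
every $i\in\tA\setminus\cA$.

Take any nonempty $\Theta_0$ and
\[
 M=\begin{bmatrix}
 1&0&0&0\\ 0&1&0&0\\ 0&0&1&0\\ 0&0&0&1\\ 1&0&1&-1\\ 0&1&-1&1
 \end{bmatrix},\qquad
 d(\theta)\equiv-\begin{bmatrix}2\\2\\1\\1\\2\\2\end{bmatrix}.
\]
All six constraints hold with equality at the minimizer $u^*=-(2,2,1,1)^T$.
Its multipliers are the nonnegative vectors of the form
\[
 \lambda=(2-r,\ 2-s,\ 1-r+s,\ 1+r-s,\ r,\ s)^T,
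\]
and an active set belongs to $\mathbb{A}$ exactly when it contains the support
of one of them. The choices $(r,s)=(0,0)$ and $(2,2)$ show that
$\cA=\{1,2,3,4\}$ and $\tA=\{3,4,5,6\}$ belong to $\AL$.

Adding either $5$ or $6$ to $\cA$ violates LICQ. If we add $5$, then $s=0$, so
$\lambda_2=2$ and index $2$ cannot be removed. Removing index $1$ requires
$r=2$, which gives $\lambda_3=-1$. If we instead add $6$, then $r=0$ and
$\lambda_1=2$, and removing index $2$ gives $\lambda_4=-1$. In neither case can
an index of $\cA\setminus\tA=\{1,2\}$ be removed.

The two sets are nevertheless connected, as Theorem~\ref{th:main} guarantees.
With sets written as strings of indices, one valid sequence is
\[
 1234,\ 12345,\ 1245,\ 12456,\ 2456,\ 23456,\ 3456.
\]
Its four-element sets correspond to $(r,s)=(0,0)$, $(1,0)$, $(2,1)$ and
$(2,2)$. Index $3$, which is common to both ends, leaves and later returns.
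The construction in \cite[Algorithm~2]{aa} never removes a common index.

\section{Conclusion}
We have proved the connectedness theorem of \cite{aa} from the KKT conditions,
a rank computation, and the connectedness of an interval. The perturbation is
used only in the proof, so the theorem and the solver built on it need no
modification for degenerate problems.

\end{document}
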